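# Nesterov's Rate in Relative Entropy for Hessian-Free High-Resolution Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-free high-resolution (HFHR) dynamics was designed as a sampling analogue of Nesterov's method. It adds a diffusion of strength $\alpha$ to the position variable of underdamped Langevin dynamics. For log-concave targets with log-Sobolev constant $\rho$, relative entropy is known to decay at the accelerated rate $\sqrt\rho$ when $\alpha=0$, but that proof breaks down under position noise. We show that, for every $\alpha\ge0$ and every friction $\gamma>0$, relative entropy decays at a rate of order $\min\{\gamma,\alpha\rho+\rho/\gamma\}$. The constants depend on neither dimension nor smoothness. With tuned friction the rate is $\Theta(\sqrt\rho+\alpha\rho)$, which is optimal for every $\alpha$. The proof replaces the Brenier map by a projection in the convex order and rests on a new entropy inequality for this projection. As an application, $n$ clients holding nonsmooth $G$-Lipschitz convex losses can sample the posterior under a Gaussian prior of precision $\mu$ with $\tilde O(G\sqrt{nd/\mu})$ bits of communication.

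## 1 Introduction

Sampling from $\pi\propto e^{-U}$ on $\mathbb R^d$ can be viewed as minimizing the relative entropy $\mathrm{KL}(\cdot\|\pi)$, with overdamped Langevin dynamics as the gradient flow. Starting from a high-resolution description of Nesterov's method, Li, Zha and Tao [13] proposed the HFHR dynamics

$$
\begin{aligned}
dX_t&=\big(P_t-\alpha\nabla U(X_t)\big)\,dt+\sqrt{2\alpha}\,dB_t,\\
dP_t&=\big(-\nabla U(X_t)-\gamma P_t\big)\,dt+\sqrt{2\gamma}\,dB'_t .
\end{aligned}\tag{1}
$$

Here $B,B'$ are independent Brownian motions, $\gamma>0$ is the friction, and $\alpha\ge0$ is the strength of the position noise. The invariant law is $\Pi=\pi\otimes\mathcal N(0,I)$, and $\alpha=0$ gives underdamped Langevin dynamics. We write $\nu_t$ for the law of $(X_t,P_t)$.

### 1.1 Motivation: acceleration under position noise

**Acceleration from a cold start.** Momentum improves the rate of $\rho$-strongly convex optimization from $\rho$ to $\sqrt\rho$. For $\alpha=0$ and convex $U$, Cao, Lu and Wang [6] proved the corresponding speedup in $\chi^2$-divergence. However, the $\chi^2$-divergence of a standard initialization can be exponential in $d$, so the resulting mixing bound loses a factor $d$. Lu [15] removed this loss by proving the rate $\sqrt\rho$ in relative entropy, again for $\alpha=0$.

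**Position noise.** The term $\alpha\nabla U$ is the gradient correction that separates Nesterov's method from the heavy-ball method [19]. Its natural size for an $L$-smooth potential is $\alpha\approx L^{-1/2}$. The accompanying noise also gives the position path a density with respect to a Brownian path, which Section 5.2 uses to save communication.

The known guarantees for $\alpha>0$ are weaker than those for $\alpha=0$. The Wasserstein bound of [13] needs $\gamma^2>L+\rho$. The entropy argument of [8] uses only ellipticity, so its rate vanishes with $\alpha$. The acceleration results of [24] concern Gaussian targets. Wang, Wang and Zhu [23] prove weighted Wasserstein contraction for nonconvex potentials. Lv, Wang, Wang and Zhu [16] treat all $\alpha,\gamma>0$, but in $\chi^2$-divergence.

**Table 1.** Guarantees for (1). The last column gives the cold-start mixing time, up to logarithms, for $\rho$-strongly convex $U$ with $L=\alpha=1$ and $\kappa=1/\rho$.

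| Result | Distance | Restriction | Order of the rate | Mixing time |
|---|---|---|---|---|
| Cao–Lu–Wang [6] | $\chi^2$ | $\alpha=0$ | $\min\{\gamma,\rho/\gamma\}$ | not applicable |
| Lu [15] | KL | $\alpha=0$ | $\min\{\gamma,\rho/\gamma\}$ | not applicable |
| Li–Zha–Tao [13] | $W_2$ | large $\gamma$ | $\alpha\rho+\rho/\gamma$ | $\kappa$ |
| Elliptic bound (cf. [8]) | KL | none | $\min\{\gamma,\alpha\rho\}$ | $\kappa$ |
| Lv et al. [16] | $\chi^2$ | none | see note | at best $d\sqrt\kappa$ |
| **Theorem 3** | KL | none | $\min\{\gamma,\alpha\rho+\rho/\gamma\}$ | $\sqrt\kappa$ |

*Note.* The entry for [16] grants it the best rate permitted by Gaussian targets.

**Goal.** This leaves the following question.

> *Does HFHR dynamics attain Nesterov's rate in relative entropy on every log-concave target satisfying a log-Sobolev inequality?*

### 1.2 Our contributions

1. We answer the question affirmatively for all $\alpha\ge0$, with explicit universal constants (Theorem 3). A Gaussian example shows that the tuned rate $\sqrt\rho+\alpha\rho$ is optimal up to a constant (Proposition 1).
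2. We prove an entropy inequality for a Lipschitz substitute of the Brenier map (Theorem 2). It needs no quantitative curvature bound on the source measure.
3. We give a distributed sampler for nonsmooth convex losses whose bit complexity is linear, rather than quadratic, in the Lipschitz constant (Theorem 4).

The Lyapunov function follows Lu's entropic version [15] of the modified-norm method of [9]. What is new is the transport map inside it and the analysis of that map.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The Fisher information is $I(q\|\pi)=\mathbb E_q|\nabla\log(q/\pi)|^2$, and the differential entropy is $S(q)=-\int q\log q$. The image of $q$ under a map $T$ is $T_\#q$.

**Definition 1 (Convex order).** We write $q\preceq\pi$ if $\int F\,dq\le\int F\,d\pi$ for every convex $F:\mathbb R^d\to\mathbb R$.

**Assumptions about the target.**

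**Assumption 1 (Convexity).** $U$ is convex, $e^{-U}$ is integrable, and $\nabla U$ is Lipschitz.

**Assumption 2 (Log-Sobolev inequality).** $\mathrm{KL}(q\|\pi)\le I(q\|\pi)/(2\rho)$ for all $q$.

The Lipschitz constant does not enter our rates. Assumption 2 holds whenever $U$ is $\rho$-strongly convex.

**Standard facts.** In (F1)–(F3), all measures have finite second moments.

- **(F1)** [21, Chapters 2 and 4] A coupling is $W_2$-optimal if and only if it is concentrated on the graph of the subdifferential of a proper lower semicontinuous convex function. If the first marginal $q$ has a density, the optimal coupling is unique and is induced by the gradient $T$ of a convex function, the Brenier map. If the second marginal $q'$ also has a density, then $q=(q'\circ T)\det\nabla T$ holds $q$-a.e.
- **(F2)** [20] If $\mathrm{law}(Y)\preceq\pi$, there is a coupling with $Y^*\sim\pi$ and $\mathbb E[Y^*|Y]=Y$.
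- **(F3)** [2, Proposition 9.3.9] Let $\omega,q_0,q_1$ have finite entropy, and let $T_0,T_1$ be the Brenier maps from $\omega$ to $q_0,q_1$. Then $s\mapsto S\big(((1-s)T_0+sT_1)_\#\omega\big)$ is concave on $[0,1]$.
- **(F4)** [18] Assumption 2 implies $W_2^2(q,\pi)\le2\,\mathrm{KL}(q\|\pi)/\rho$.
- **(F5)** Relative entropy is weakly lower semicontinuous and satisfies $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^F$.

## 3 Warm-up: Plain Entropy Dissipation

Let $(X,P)\sim\nu_t$, let $h=d\nu_t/d\Pi$, and let $q$ be the law of $X$. Define

$$
\begin{gathered}
H=\mathrm{KL}(\nu_t\|\Pi),\qquad H_x=\mathrm{KL}(q\|\pi),\qquad H_p=H-H_x,\\
I_x=\mathbb E|\nabla_x\log h|^2,\qquad I_p=\mathbb E|\nabla_p\log h|^2,\qquad m(x)=\mathbb E[P|X=x].
\end{gathered}
$$

Appendix B.1 reduces all our decay estimates to smooth solutions. For these, integration by parts gives

$$H'=-\alpha I_x-\gamma I_p.\tag{2}$$

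Since $\nabla\log(q/\pi)(X)=\mathbb E[\nabla_x\log h|X]$, we have $I(q\|\pi)\le I_x$. Also, $H_p$ is the mean relative entropy of $\mathrm{law}(P|X)$ from $\mathcal N(0,I)$. Assumption 2, the Gaussian log-Sobolev inequality, and (F5) with linear $F$ therefore give

$$2\rho H_x\le I(q\|\pi)\le I_x,\qquad \|m(X)\|^2\le2H_p\le I_p.\tag{3}$$

Together, (2) and (3) prove the standard elliptic bound.

**Theorem 1 (Elliptic bound).** Under Assumptions 1 and 2, $H(t)\le e^{-2\min\{\gamma,\alpha\rho\}t}H(0)$.

**Why the Brenier corrector is not enough.** Theorem 1 gains nothing from momentum. For $\alpha=0$, Lu [15] adds to $H$ a multiple of $\mathbb E\langle P,X-T_q(X)\rangle$, where $T_q$ is the Brenier map from $q$ to $\pi$.

For general $\alpha$, the marginal $q$ moves with velocity $m+\bar u$, where $\bar u=-\alpha\nabla\log(q/\pi)$. Let $x_t$ follow this velocity and let $y_t$ be its image under the transport map. The derivative of the corrector then contains

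$$-\mathbb E\langle m,\dot y\rangle=-\mathbb E\langle\dot x,\dot y\rangle+\mathbb E\langle\bar u,\dot y\rangle.\tag{4}$$

Optimality of the transport makes the first term on the right nonpositive. It gives no bound on the second, because Brenier maps do not depend on their source in a Lipschitz way. We need a map for which the first term controls $\|\dot y\|^2$.

## 4 Capped Transport and Accelerated Entropy Decay

### 4.1 The capped transport map

The set $\mathcal K_q=\{T\in L^2(q;\mathbb R^d):T_\#q\preceq\pi\}$ is nonempty, closed and convex.

**Definition 2.** For $K\ge4$, the *capped map* $R_q$ is the $L^2(q)$-projection of the map $x\mapsto Kx$ onto $\mathcal K_q$.

Equivalently, $R_q$ maximizes $\mathbb E\langle X,T(X)\rangle-\|T(X)\|^2/(2K)$ over $\mathcal K_q$. Without the quadratic penalty, the maximizer is the Brenier map. The penalty is a Hilbert-space regularization in the manner of Lasry and Lions [12].

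Projections are firmly nonexpansive, so the capped map satisfies $\mathbb E\langle\dot x,\dot y\rangle\ge\|\dot y\|^2/K$ in (4). However, it no longer pushes $q$ to $\pi$, so the Monge–Ampère equation no longer expresses $\mathrm{KL}(q\|\pi)$. The next theorem supplies a replacement.

**Theorem 2 (Entropy inequality for the capped map).** Suppose Assumption 1 holds. Let $q$ be a positive $C^1$ density with finite second moment and Lipschitz $\nabla\log q$. Write $X\sim q$, $R=R_q$ and $W=W_2(q,\pi)$.

(a) $R$ is the gradient of a convex function, $R$ is $K$-Lipschitz, and $\|X-R(X)\|\le W$.

(b) $\log\det\nabla R(X)$ is integrable, and

$$\mathrm{KL}(q\|\pi)\le\mathbb E\langle\nabla U(X),X-R(X)\rangle+\mathbb E\log\det\nabla R(X)+\frac{4W}{K}\sqrt{I(q\|\pi)}.\tag{5}$$

Projections in the convex order were studied in [1, 11]. The Lipschitz gradient structure in (a) is due to Gozlan and Juillet [11]; we rederive it in the form we need. To our knowledge, (b) is new.

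### 4.2 Convergence theory

Set $\Lambda=\min\{\gamma,\ \alpha\rho+\rho/\gamma\}$.

**Theorem 3 (Accelerated entropy decay).** Suppose Assumptions 1 and 2 hold. For all $\alpha\ge0$, $\gamma>0$, $t\ge0$ and every initial law $\nu_0$,

$$\mathrm{KL}(\nu_t\|\Pi)\le\frac{21}{19}\,e^{-\Lambda t/42}\,\mathrm{KL}(\nu_0\|\Pi).$$

In particular, the choice $\gamma=\sqrt\rho+\alpha\rho$ gives the rate $(\sqrt\rho+\alpha\rho)/56$.

The cap $K$ balances two errors. Position noise contributes a term of order $K\alpha^2I_x$, and capping contributes a term of order $I_x/(\rho K^2)$ through (5). When $K\asymp1/(\alpha\sqrt\rho)$, the dissipation $\alpha I_x$ in (2) absorbs both.

**Proposition 1 (Optimality).** Let $U(x)=\rho|x|^2/2$. Suppose that $\mathrm{KL}(\nu_t\|\Pi)\le Ce^{-\lambda t}\mathrm{KL}(\nu_0\|\Pi)$ for some $C$ and all $t,\nu_0$. Then $\lambda\le4(\sqrt\rho+\alpha\rho)$. If $\gamma\ge\min\{\alpha\rho,1/\alpha\}$, then also $\lambda\le8\Lambda$.

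Thus the optimally tuned rate is determined for every $\alpha$. The rate at a fixed friction is determined whenever $\gamma\ge\min\{\alpha\rho,1/\alpha\}$.

## 5 Some Consequences for Sampling

### 5.1 Mixing from a cold start

**Corollary 1.** Let $U$ be $\rho$-strongly convex and $L$-smooth, with minimizer $x^*$. Take $\gamma=\sqrt\rho+\alpha\rho$ and $\nu_0=\mathcal N(x^*,I/L)\otimes\mathcal N(0,I)$. Then

$$\mathrm{KL}(\nu_t\|\Pi)\le d\log(L/\rho)\,e^{-(\sqrt\rho+\alpha\rho)t/56}.$$

This follows from Theorem 3 and the pointwise bound $d\nu_0/d\Pi\le(L/\rho)^{d/2}$.

### 5.2 Distributed sampling with nonsmooth losses

Client $i\in\{1,\dots,n\}$ holds a convex $G$-Lipschitz function $f_i$, and

$$U(x)=\frac\mu2|x|^2+\frac1n\sum_{i=1}^nf_i(x).$$

We use the blackboard model. Everyone sees every message, randomness is shared, and local computation is free. The output must be determined by the messages and the shared randomness.

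Distributed samplers have been built from compressed Langevin steps for smooth losses [22] and from piecewise deterministic processes [5]. For nonsmooth losses, the sampler of Gopi, Lee and Liu [10] uses $\tilde O(G^2/\mu)$ function values, which translates into $\tilde O(G^2/\mu)$ bits.

**Theorem 4 (Communication).** Let $G\ge\sqrt\mu$ and $\varepsilon\in(0,1/2)$. Algorithm 1 outputs a point within total variation distance $\varepsilon$ of $\pi$. The expected total number of bits is

$$O\left(\min\left\{\frac{G^2}\mu,\ G\sqrt{\frac{nd}\mu}\right\}\log^2\frac{G}{\varepsilon\sqrt\mu}\right).$$

This improves on $G^2/\mu$ whenever $G^2/\mu\gg nd$. For extremely large $G$, general-purpose samplers costing $n\,\mathrm{poly}(d)$ bits up to logarithms are cheaper.

Rescale so that $\mu=1$. Each client keeps its own part $Q_i$ of the momentum and publishes only a coarse shift $s_i$. The residual $Q_i-s_i$ is conveyed through the noisy position path.

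Compression against a running shift is due to [17], and was combined with Gaussian perturbation in [14]. Blockwise rejection sampling from shared randomness follows [3]. Poisson acceptance tests for diffusion paths follow [4, 7].

**Algorithm 1 (HFHR with shifted messages).** Set $\gamma=1$ and $\alpha=\min\{1,\sqrt{nd}/G\}$. The horizon $t_\star$ and block length $\delta$ are fixed in Appendix D.

1. Each client replaces $f_i$ by its Moreau envelope with parameter $\varepsilon/(3G^2)$. Draw $X_0,V_0\sim\mathcal N(0,I)$ independently from shared randomness, and set $s_i=0$.
2. Along any position path, client $i$ computes
$$Q_i(t)=-\int_0^te^{-(t-\tau)}\nabla f_i(X_\tau)\,d\tau,\qquad b_i(t)=\frac{Q_i(t)-s_i-\alpha\nabla f_i(X_t)}{\sqrt{2\alpha}}.$$
3. *Shift.* If $\alpha<1$, do the following at every multiple of time $\alpha$. Client $i$ announces the point nearest to $Q_i-s_i$ in a fixed $\alpha G$-net of the ball of radius $3\alpha G$. This point is added to $s_i$.
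4. *Proposal.* On each block of length $\delta$, everyone simulates the following from shared randomness, with $\bar s=\frac1n\sum_is_i$:
$$dX=(V-\alpha X+\bar s)\,dt+\sqrt{2\alpha}\,dB,\qquad dV=(-X-V)\,dt+\sqrt2\,dB'.$$
5. *Test.* Draw $N\sim\mathrm{Poisson}(3)$. For each $k\le N$, draw independent uniform indices $i,j$ and a fresh shared Brownian motion $B''$. Clients $i$ and $j$ send independent random signs $\sigma_1,\sigma_2,\sigma_3$ whose means are the block integrals
$$\int\langle b_i,dB\rangle,\qquad\int\langle b_i,dB''\rangle,\qquad\int\langle b_j,dB''\rangle,$$
each clipped to $[-1,1]$. Set $Z_k=\sigma_1-\sigma_2\sigma_3/2$.
6. Accept the block with probability $\prod_{k\le N}(\frac12+\frac{Z_k}3)$, and otherwise repeat Steps 4–6. At time $t_\star$, output $X_{t_\star}$.

## 6 Conclusion

On log-concave targets with log-Sobolev constant $\rho$, tuned HFHR dynamics decreases relative entropy at the optimal rate $\Theta(\sqrt\rho+\alpha\rho)$. Some questions remain open. For very weak friction, $\gamma\ll\min\{\alpha\rho,1/\alpha\}$, Theorem 3 holds but does not match the Gaussian rate. We prove no lower bound matching Theorem 4. We also make no claim about the gradient complexity of time discretizations.

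## References

[1] A. Alfonsi, J. Corbetta, B. Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[3] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *STOC*, 2010.

[4] A. Beskos, G. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.

[5] J. Bierkens, A. Duncan. Federated Bayesian computation via piecewise deterministic Markov processes. arXiv:2210.13816.

[6] Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.

[7] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

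[8] D. Cortild, C. Delplancke, N. Oudjane, J. Peypouquet. Global optimization algorithm through high-resolution sampling. *TMLR*, 2025.

[9] J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. AMS*, 2015.

[10] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[11] N. Gozlan, N. Juillet. On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*, 2020.

[12] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

[13] R. Li, H. Zha, M. Tao. Hessian-free high-resolution Nesterov acceleration for sampling. *ICML*, 2022.

[14] Z. Li, H. Zhao, B. Li, Y. Chi. SoteriaFL: A unified framework for private federated learning with communication compression. *NeurIPS*, 2022.

[15] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.

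[16] W. Lv, X. Wang, Y. Wang, L. Zhu. Improved analysis for Hessian-free high-resolution Monte Carlo sampling. arXiv:2608.25052.

[17] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[18] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[19] B. Shi, S. Du, M. Jordan, W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*, 2022.

[20] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[21] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[22] M. Vono, V. Plassier, A. Durmus, A. Dieuleveut, E. Moulines. QLSD: Quantised Langevin stochastic dynamics for Bayesian federated learning. *AISTATS*, 2022.

[23] X. Wang, Y. Wang, L. Zhu. Sampling non-log-concave densities via Hessian-free high-resolution dynamics. arXiv:2601.02725.

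[24] X. Zuo, S. Osher, W. Li. Gradient-adjusted underdamped Langevin dynamics for sampling. arXiv preprint, 2024.

# Appendix

Appendix A proves the transport inequality, and Appendix B uses it to prove the decay estimate. Appendices C and D treat optimality and the distributed sampler.

## A Proof of Theorem 2

Put $Y=R(X)$. We compare $q$ with an auxiliary density $\hat q$ that $R$ pushes exactly to $\pi$.

**Lemma 1 (Structure).** $R$ has a version such that both $R(x)$ and $Kx-R(x)$ are $K$-Lipschitz gradients of convex functions. Write $\nabla\Theta(x)=Kx-R(x)$. There is a square-integrable random vector $\hat X$ with a density $\hat q$ such that

$$R(\hat X)\sim\pi,\qquad\nabla\Theta(\hat X)=\nabla\Theta(X),\qquad\mathbb E[\hat X|X]=X.$$

**Lemma 2 (Jacobian comparison).** $S(\hat q)$ is finite, and $S(\pi)-S(\hat q)\le\mathbb E\log\det\nabla R(X)$.

**Lemma 3 (Entropy along level sets).** There is a coupling $(X,\tilde X)$ of $q$ and $\hat q$ with $\nabla\Theta(\tilde X)=\nabla\Theta(X)$ and

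$$S(\hat q)-S(q)\le-\mathbb E\langle\nabla\log q(X),\tilde X-X\rangle.$$

**Proof of Theorem 2.** (a) By Lemma 1, only the last claim needs proof. Let $Y'=T_q(X)$. Since $T_q\in\mathcal K_q$, the projection property gives $\mathbb E\langle KX-Y,Y'-Y\rangle\le0$. Hence

$$2\mathbb E\langle X,Y'-Y\rangle\le\frac2K\mathbb E\langle Y,Y'-Y\rangle\le\frac{\|Y'\|^2-\|Y\|^2}K.$$

The convex order gives $\|Y\|\le\|Y'\|$. Therefore

$$\|X-Y\|^2-W^2=2\mathbb E\langle X,Y'-Y\rangle-\big(\|Y'\|^2-\|Y\|^2\big)\le0.$$

(b) Integrability follows from Lemma 2 and $\det\nabla R\le K^d$. Take the coupling of Lemma 3 and set $\tilde Y=R(\tilde X)\sim\pi$. The equality of the values of $\nabla\Theta$ says that

$$\tilde X-X=(\tilde Y-Y)/K.$$

Let $D=\|\tilde Y-Y\|$. By (F1) and the triangle inequality, $\|\tilde Y-\tilde X\|=W_2(\hat q,\pi)\le W+D/K$. With (a), this gives

$$D\le\|\tilde Y-\tilde X\|+\|\tilde X-X\|+\|X-Y\|\le2W+2D/K.$$

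Since $K\ge4$, we get $D\le4W$.

Define $A=\mathbb E\langle\nabla U(X),X-Y\rangle$ and $\Delta=\mathbb E_qU-\mathbb E_\pi U$. Convexity of $U$ and $\mathrm{law}(Y)\preceq\pi$ imply

$$A\ge\mathbb EU(X)-\mathbb EU(Y)\ge\Delta,\qquad\mathbb E\langle\nabla U(X),\tilde Y-X\rangle\le-\Delta.$$

Substitute $-\nabla\log q=\nabla U-\nabla\log(q/\pi)$ in Lemma 3:

$$
\begin{aligned}
S(\hat q)-S(q)&\le\frac1K\mathbb E\langle\nabla U(X),\tilde Y-Y\rangle+\frac DK\sqrt{I(q\|\pi)}\\
&\le\frac{A-\Delta}K+\frac{4W}K\sqrt{I(q\|\pi)}.
\end{aligned}
$$

As $A\ge\Delta$, the first term is at most $A-\Delta$. Finally,

$$\mathrm{KL}(q\|\pi)=\Delta+\big(S(\pi)-S(\hat q)\big)+\big(S(\hat q)-S(q)\big).$$

Lemma 2 and the preceding bound give (5). ∎

### A.1 Proof of Lemma 1

Let $Z=KX-Y$. By (F2), draw $Y^*\sim\pi$ from $Y$ through a martingale kernel, so that $\mathbb E[Y^*|X]=Y$.

Any coupling $(Z,Y'')$ with $Y''\sim\pi$ can be realized jointly with $X$. By Jensen's inequality, the map $x\mapsto\mathbb E[Y''|X=x]$ lies in $\mathcal K_q$. The projection property then gives

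$$\mathbb E\langle Z,Y''\rangle\le\mathbb E\langle Z,Y\rangle=\mathbb E\langle Z,Y^*\rangle.$$

So $(Z,Y^*)$ is an optimal coupling. By (F1), $Y^*\in\partial\chi(Z)$ a.s. for a proper lower semicontinuous convex $\chi$. The set $\partial\chi(Z)$ is closed, convex and determined by $X$. It therefore also contains $Y=\mathbb E[Y^*|X]$.

The relation $y\in\partial\chi(z)$ is equivalent to $y=\mathrm{prox}_{\chi^*}(z+y)$. We may thus take $R(x)=\mathrm{prox}_{\chi^*}(Kx)$, and Moreau's identity gives $Kx-R(x)=\mathrm{prox}_\chi(Kx)$. Proximal maps are $1$-Lipschitz gradients of convex functions, which proves the first claim.

Set $\hat X=(Z+Y^*)/K$. Then $R(\hat X)=Y^*$, $\nabla\Theta(\hat X)=Z=\nabla\Theta(X)$ and $\mathbb E[\hat X|X]=X$. If $E$ is Lebesgue-null, so is its Lipschitz image $R(E)$. Hence $\mathbb P(\hat X\in E)\le\pi(R(E))=0$, and $\hat X$ has a density. ∎

### A.2 Proof of Lemma 2

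By (F1), $\hat q=(\pi\circ R)\det\nabla R$ holds $\hat q$-a.e. In particular, $\hat q$ is bounded. It also has a finite second moment, so $S(\hat q)$ is finite and

$$S(\pi)-S(\hat q)=\mathbb E\log\det\nabla R(\hat X).\tag{6}$$

Since $\Theta$ is convex and has the same gradient at $X$ and $\hat X$,

$$\Theta(\hat X)=\Theta(X)+\langle\nabla\Theta(X),\hat X-X\rangle.$$

Thus $\mathbb E[\Theta(\hat X)|X]=\Theta(X)$. For any $z$, Jensen's inequality gives $\Theta(X+z)\le\mathbb E[\Theta(\hat X+z)|X]$. The remainder $\beta(x,z)=\Theta(x+z)-\Theta(x)-\langle\nabla\Theta(x),z\rangle$ therefore satisfies

$$\beta(X,z)\le\mathbb E[\beta(\hat X,z)|X],\qquad0\le\beta(x,z)\le K|z|^2/2.$$

Both $X$ and $\hat X$ have densities, so $\nabla\Theta$ is a.s. differentiable at both. Take $z=se$ with $e$ in a countable dense set, divide by $s^2$, and let $s\to0$. Dominated convergence gives $\nabla^2\Theta(X)\le\mathbb E[\nabla^2\Theta(\hat X)|X]$ in the positive semidefinite order. Equivalently,

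$$\nabla R(X)\ge\mathbb E[\nabla R(\hat X)|X].$$

The function $\log\det$ is monotone and concave on positive semidefinite matrices. Hence $\mathbb E\log\det\nabla R(X)\ge\mathbb E\log\det\nabla R(\hat X)$, and (6) completes the proof. ∎

### A.3 Proof of Lemma 3

The law of $Z=\nabla\Theta(X)$ may be singular, so we smooth it. Let $Z_\sigma=Z+\sigma\xi$, with $\xi$ an independent standard Gaussian. Let $X_\sigma\sim q$ and $\tilde X_\sigma\sim\hat q$ be the images of $Z_\sigma$ under the respective Brenier maps. Put $X_{\sigma,s}=(1-s)X_\sigma+s\tilde X_\sigma$.

By (F3) and nonnegativity of relative entropy,

$$(1-s)S(q)+sS(\hat q)\le S\big(\mathrm{law}(X_{\sigma,s})\big)\le-\mathbb E\log q(X_{\sigma,s}).$$

Subtract $S(q)=-\mathbb E\log q(X_\sigma)$, divide by $s$, and let $s\to0$. Since $\nabla\log q$ is Lipschitz, we obtain

$$S(\hat q)-S(q)\le-\mathbb E\langle\nabla\log q(X_\sigma),\tilde X_\sigma-X_\sigma\rangle.$$

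Along a subsequence $\sigma\to0$, the triples $(Z_\sigma,X_\sigma,\tilde X_\sigma)$ converge in law to some $(Z',X,\tilde X)$. Their squared norms are uniformly integrable. The inequality therefore passes to the limit, and both $(X,Z')$ and $(\tilde X,Z')$ are optimal couplings.

By Lemma 1, $\nabla\Theta$ pushes both $q$ and $\hat q$ to $\mathrm{law}(Z)$. Uniqueness in (F1) gives $\nabla\Theta(X)=Z'=\nabla\Theta(\tilde X)$. ∎

## B Proof of Theorem 3

Call a solution *regular* if three conditions hold:

- $\alpha>0$;
- $U$ is smooth, with bounded derivatives of every order at least two;
- $h_0=d\nu_0/d\Pi$ lies in $C_b^\infty$ and $\inf h_0>0$.

Define the corrector

$$\mathcal C(t)=\mathbb E\langle P_t,X_t-R_{q_t}(X_t)\rangle.$$

**Lemma 4 (Regular solutions).** It suffices to prove Theorems 1 and 3 for regular solutions. For these, $h_t\ge\inf h_0$, and $h_t$ and each of its spatial derivatives are bounded on bounded time intervals. Moreover, $\partial_th_t$ grows at most linearly.

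**Lemma 5 (Derivative of the corrector).** For a regular solution and $K\ge4$, $\mathcal C$ is locally Lipschitz. For almost every $t$,

$$\mathcal C'\le-H_x+4H_p-\gamma\mathcal C+\frac{4W_2(q,\pi)}K\sqrt{I_x}+2K\alpha^2I_x.$$

**Proof of Theorem 3.** If $\alpha\sqrt\rho>1$, then $\Lambda\le\alpha\rho+\sqrt\rho\le2\alpha\rho$ and $\Lambda\le\gamma$. Theorem 1 already gives the claim. So assume $0<\alpha\sqrt\rho\le1$, and choose

$$K=\frac4{\alpha\sqrt\rho}\ge4,\qquad\eta=\frac{\gamma\rho}{10(\rho+\gamma^2)}\le\frac{\sqrt\rho}{20},\qquad\Phi=H+\eta\,\mathcal C.$$

Write $W=W_2(q,\pi)$. Theorem 2(a), (3) and (F4) give

$$|\mathcal C|\le\|m\|W\le2\sqrt{H_pH_x/\rho}\le H/\sqrt\rho.$$

Hence $\frac{19}{20}H\le\Phi\le\frac{21}{20}H$. By Young's inequality,

$$\gamma|\mathcal C|\le\frac{H_x}4+\frac{4\gamma^2}\rho H_p,\qquad\frac{4W}K\sqrt{I_x}\le\frac{H_x}4+\frac{32}{\rho K^2}I_x.$$

Our choice of $K$ gives $32/(\rho K^2)+2K\alpha^2=2\alpha^2+8\alpha/\sqrt\rho\le10\alpha/\sqrt\rho$. Lemma 5 thus yields

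$$\eta\,\mathcal C'\le-\frac\eta2H_x+\frac{2\gamma}5H_p+\frac\alpha2I_x.$$

Add (2), and use (3) and $\eta/2\ge\min\{\gamma,\rho/\gamma\}/40$:

$$\Phi'\le-\Big(\alpha\rho+\frac\eta2\Big)H_x-\gamma H_p\le-\frac\Lambda{40}H\le-\frac\Lambda{42}\Phi.$$

Grönwall's inequality proves the decay bound.

For the last claim, let $\theta=\alpha\sqrt\rho$ and $\gamma=\sqrt\rho(1+\theta)$. Then $(\alpha\rho+\rho/\gamma)/\gamma=(1+\theta+\theta^2)/(1+\theta)^2\ge3/4$. So $\Lambda/42\ge\gamma/56$. ∎

### B.1 Proof of Lemma 4

We have $h_t(z)=\mathbb E\,h_0(Z_t^z)$, where $Z^z$ is the $\Pi$-adjoint diffusion started at $z$. Its drift is $(-p-\alpha\nabla U,\ \nabla U-\gamma p)$, and its noise is additive. In the regular case, all derivatives of this drift are bounded. The spatial derivatives of its flow therefore have deterministic bounds on bounded time intervals. This proves the bounds on $h_t$, and the Kolmogorov equation gives the bound on $\partial_th_t$. Since $\pi$ has moments of all orders, these bounds justify (2) and the integrations by parts below.

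We now remove the three restrictions.

*Initial law.* If $\mathrm{KL}(\nu_0\|\Pi)<\infty$, truncate $h_0$ above and below, mollify, and normalize. This gives regular data converging to $h_0$ in $L^1(\Pi)$ and in entropy. The laws at time $t$ converge in total variation, and lower semicontinuity transfers the estimate.

*Potential.* Let $\nabla U$ be $L$-Lipschitz and set $U_\sigma=U*\mathcal N(0,\sigma^2I)$. This function is convex and has the required smoothness. Moreover,

$$0\le U_\sigma-U\le Ld\sigma^2/2,\qquad|\nabla U_\sigma-\nabla U|\le L\sigma\sqrt d.$$

By the Holley–Stroock principle, its log-Sobolev constant is at least $\rho e^{-Ld\sigma^2/2}$. Relative entropies with respect to the two invariant laws differ by at most $Ld\sigma^2/2$. Solutions driven by the same noise converge as $\sigma\to0$, by Grönwall's inequality. Lower semicontinuity again transfers the estimate.

*The case $\alpha=0$.* Let $\alpha\downarrow0$ and use the same coupling. ∎

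### B.2 Proof of Lemma 5

**Step 1: moment equations.** Put $u=-\alpha\nabla_x\log h$, so that $\|u\|^2=\alpha^2I_x$. The Fokker–Planck equation reads

$$\partial_t\nu+\mathrm{div}_x\big(\nu(p+u)\big)+\mathrm{div}_p\big(\nu(-\nabla U-\gamma\nabla_p\log h)\big)=0.$$

Define

$$\bar u=\mathbb E[u|X],\qquad v=m+\bar u,\qquad\tilde P=P-m(X),\qquad\Sigma=\mathbb E[\tilde P\otimes(\tilde P+u)|X].$$

Gaussian integration by parts gives $\mathbb E[\nabla_p\log h|X]=m$. Integrating the equation against $1$ and $p$ therefore gives

$$\partial_tq+\mathrm{div}(qv)=0,\qquad D_tm:=\partial_tm+(v\cdot\nabla)m=-\nabla U-\gamma m-\frac{\mathrm{div}(q\Sigma)}q.\tag{7}$$

The divergence acts on the second index of $\Sigma$. By Lemma 4, the fields $m,v,\Sigma$ are bounded with bounded spatial derivatives, and $D_tm$ grows at most linearly. Also $\nabla\log q$ is Lipschitz, so Theorem 2 applies.

**Step 2: motion of the capped map.** Let $x_t$ be the flow of $v$. It is a diffeomorphism pushing $q_0$ to $q_t$. Composition with $x_t$ is an isometry from $L^2(q_t)$ onto $L^2(q_0)$, and it maps $\mathcal K_{q_t}$ onto $\mathcal K_{q_0}$. Hence

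$$y_t:=R_{q_t}\circ x_t=\mathrm{Proj}_{\mathcal K_{q_0}}(Kx_t).$$

The curves $x_t$ and $m_t\circ x_t$ are $C^1$ in $L^2(q_0)$. So $y_t$ and $\mathcal C=\mathbb E\langle m_t(x_t),x_t-y_t\rangle$ are locally Lipschitz and differentiable almost everywhere.

Firm nonexpansiveness of the projection gives $\|\dot y\|^2\le K\,\mathbb E\langle v,\dot y\rangle$. Therefore

$$-\mathbb E\langle m,\dot y\rangle\le-\frac{\|\dot y\|^2}K+\|\bar u\|\|\dot y\|\le\frac K4\|\bar u\|^2.$$

We also have $\mathbb E\langle m,v\rangle\le2\|m\|^2+\|\bar u\|^2/4$ and $\|\bar u\|\le\|u\|$. It follows that

$$\mathbb E\langle m,v-\dot y\rangle\le2\|m\|^2+K\|u\|^2.\tag{8}$$

Write $M=\nabla R(X)$. Differentiate $\mathcal C$, substitute (7), and integrate the divergence term by parts against the Lipschitz field $x-R(x)$:

$$
\begin{aligned}
\mathcal C'={}&-\mathbb E\langle\nabla U(X),X-R(X)\rangle-\gamma\mathcal C\\
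&+\mathbb E\langle\tilde P,(I-M)(\tilde P+u)\rangle+\mathbb E\langle m,v-\dot y\rangle.
\end{aligned}\tag{9}
$$

**Step 3: the stress term.** We use Gaussian entropy duality as in [15], modified to absorb $u$. By Theorem 2, $M$ is a.s. symmetric with eigenvalues in $(0,K]$. Factor $I-M=(I-\sqrt M)(I+\sqrt M)$. Since $(1+\sqrt K)^2\le4K$,

$$\langle\tilde P,(I-M)u\rangle\le|(I-\sqrt M)\tilde P|^2+K|u|^2.$$

The identity $(I-M)+(I-\sqrt M)^2=2(I-\sqrt M)$ then gives

$$\langle\tilde P,(I-M)(\tilde P+u)\rangle\le2\langle\tilde P,(I-\sqrt M)\tilde P\rangle+K|u|^2.$$

Centering $\mathrm{law}(P|X)$ lowers its relative entropy from $\mathcal N(0,I)$ by exactly $|m(X)|^2/2$. For a standard Gaussian $\xi$ and fixed $M$,

$$\log\mathbb E_\xi\exp\Big(\tfrac12\langle\xi,(I-\sqrt M)\xi\rangle\Big)=-\tfrac14\log\det M.$$

Apply (F5) conditionally on $X$, multiply by four, and average:

$$\mathbb E\langle\tilde P,(I-M)(\tilde P+u)\rangle\le4H_p-2\|m\|^2-\mathbb E\log\det M+K\|u\|^2.\tag{10}$$

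**Step 4: conclusion.** Inserting (8) and (10) in (9) gives

$$\mathcal C'\le-\Big(\mathbb E\langle\nabla U(X),X-R(X)\rangle+\mathbb E\log\det M\Big)+4H_p-\gamma\mathcal C+2K\alpha^2I_x.$$

The lemma follows from (5) and $I(q\|\pi)\le I_x$. ∎

## C Proof of Proposition 1

Start from a translate of $\Pi$. The law remains a translate, by some vector $(x_t,p_t)$, and its relative entropy is $(\rho|x_t|^2+|p_t|^2)/2$. The translation solves

$$\dot x=p-\alpha\rho x,\qquad\dot p=-\rho x-\gamma p.$$

The characteristic polynomial is $z^2+az+b$, with $a=\alpha\rho+\gamma$ and $b=\rho(1+\alpha\gamma)$. Let $-s$ be the largest real part of a root. Some real solution decays no faster than a constant multiple of $e^{-st}$, so $\lambda\le2s$.

If the roots are not real, then $s=a/2$ and $b\ge a^2/4$. If they are real, then $s\le a/2$ and $s=b/(a-s)\le2b/a$. In both cases,

$$\lambda\le\min\{a,4b/a\}\le\min\{\alpha\rho+\gamma,\ 4(\alpha\rho+\rho/\gamma),\ 4(\gamma+1/\alpha)\}.$$

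The first two terms give $\lambda\le4(\alpha\rho+\sqrt\rho)$. If $\gamma\ge\alpha\rho$, the first term is at most $2\gamma$. If $\gamma\ge1/\alpha$, the third is at most $8\gamma$. Either bound, together with the second term, gives $\lambda\le8\Lambda$. ∎

## D Proof of Theorem 4

After rescaling, $\mu=1$ and $G\ge1$. Below, $C$ denotes universal constants.

**Step 1: the ideal process.** The Moreau envelopes are convex and $G$-Lipschitz, and they have Lipschitz gradients. They lower $U$ by an amount in $[0,\varepsilon/6]$, which changes $\pi$ by at most $\varepsilon/6$ in total variation. From now on, $f_i$, $U$ and $\pi$ refer to the smoothed problem. Assumptions 1 and 2 hold with $\rho=1$.

Let $\bar b=\frac1n\sum_ib_i$. The ideal process adds the drift $\sqrt{2\alpha}\,\bar b$ to the proposal equation for $X$. The shifts then cancel, and $(X,\ V+\frac1n\sum_iQ_i)$ solves (1) with $\gamma=1$.

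The log-Sobolev inequality gives $\mathrm{KL}(\nu_0\|\Pi)\le G^2/2$, and here $\Lambda=1$. Let $t_\star$ be the least multiple of $\alpha$ exceeding $84\log(3G/\varepsilon)$. By Theorem 3 and Pinsker's inequality, the ideal $X_{t_\star}$ is within $\varepsilon/3$ of $\pi$.

**Step 2: the residuals.** Along every path, $|Q_i|\le G$ and $|\dot Q_i|\le2G$. Suppose $\alpha<1$. By induction, $|Q_i-s_i|\le\alpha G$ just after each shift update, and $|Q_i-s_i|\le3\alpha G$ until the next one. The latter bound is immediate when $\alpha=1$. In both cases,

$$|b_i|^2\le8\alpha G^2.$$

The net can be chosen with at most $7^d$ points, so each shift message has at most $3d$ bits. For a parameter $w\in(0,1]$, set $\delta=\alpha/\lceil8\alpha^2G^2/w\rceil$. Then $\int|b_i|^2dt\le w$ on each block. Since $\alpha G\ge1$, there are at most $9\alpha G^2t_\star/w$ blocks.

**Step 3: one block.** Condition on the past. By Girsanov's theorem, the ideal block has density $e^\ell$ with respect to the proposal, where

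$$\ell=\int\langle\bar b,dB\rangle-\frac12\int|\bar b|^2dt,\qquad\mathbb Ee^{2\ell}\le e^w.$$

Let $J_1,J_2,J_3$ be the three unclipped integrals in Step 5 of Algorithm 1. The Itô isometry and the independence of $i,j$ give

$$\mathbb E[J_1-J_2J_3/2\mid\text{proposal}]=\ell.$$

Put $\tilde\ell=\mathbb E[Z_k\mid\text{proposal}]\in[-3/2,3/2]$. The acceptance probability given the proposal is

$$\mathbb E_N\big(\tfrac12+\tfrac{\tilde\ell}3\big)^N=e^{\tilde\ell-3/2}\ge e^{-3}.$$

So the accepted block has density proportional to $e^{\tilde\ell}$. By Wald's identity, it costs at most $9e^3$ bits in expectation.

Given $i,j$, each $J_r$ is the terminal value of a continuous martingale with quadratic variation at most $w$. Its eighth moment is therefore at most $C$. The event $E$ that some $|J_r|$ exceeds one has probability at most $6e^{-1/(2w)}$. Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E|\ell-\tilde\ell|^2\le\mathbb E\big[(|J_1|+|J_2J_3|)^2\mathbf 1_E\big]\le Ce^{-1/(4w)}.$$

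The total variation distance between the accepted and ideal blocks is thus at most

$$\mathbb E|e^\ell-e^{\tilde\ell}|\le\|e^\ell+e^{\tilde\ell}\|\,\|\ell-\tilde\ell\|\le Ce^{-1/(8w)}.$$

This bound is uniform over the past.

**Step 4: totals.** Choose $1/w$ to be a sufficiently large constant multiple of $\log(G/\varepsilon)$. The block errors then sum to at most $\varepsilon/3$. With Step 1, the total error is less than $\varepsilon$. The expected number of bits is at most

$$C\,\frac{\alpha G^2t_\star}w+\frac{3nd\,t_\star}\alpha\,\mathbf 1\{\alpha<1\}=O\Big(\min\{G^2,G\sqrt{nd}\}\log^2\frac G\varepsilon\Big).$$

Undoing the rescaling replaces $G$ by $G/\sqrt\mu$. ∎
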